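# A sharp threshold for the insensitive parameter in online quantile regression and support vector regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel-based online algorithm generated by insensitive pinball losses with parameters $\epsilon_t\to0$. The step sizes and regularization parameters are $t^{-\alpha}$ and $t^{-p}$ with $\alpha,p>0$ and $\alpha+p\le1$. The conditional distributions are Lipschitz-$s$ and the approximation error tends to zero. We prove that the last iterate is consistent for all such problems, and all sequences $\epsilon_t$ below a given nonincreasing null sequence $\bar\epsilon_t$, if and only if $\bar\epsilon_t^{1+s}\log t\to0$. Monotone sequences need no such condition. Necessity is shown by an example with the linear kernel on $\ell^2$, i.i.d. samples, bounded outputs and zero target, in which a deterministic sequence $\epsilon_t$ makes the algorithm fail almost surely. For targets in the hypothesis space and $\bar\epsilon_t=t^{-\beta}$ with $\beta(1+s)<\min\{\alpha,p\}$, the worst-case error has exact order $\bar\epsilon_T^{1+s}$ for monotone sequences and $\bar\epsilon_T^{1+s}\log T$ in general.

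*Keywords:* Quantile regression; Support vector regression; Insensitive pinball loss; Online learning; Last iterate; Lower bound

## 1. Introduction

We ask how freely the insensitive parameter may vary in an online algorithm for *quantile regression* and *support vector regression*.

Let $X$ be a complete separable metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $\int|y|\,d\rho<\infty$. Write $\rho_X$ for its marginal on $X$ and $F_x$ for the conditional distribution function of $y$. For $0<\tau<1$, quantile regression (Koenker and Bassett, 1978) seeks the function $f_{\rho,\tau}$ whose value at $x$ is the $\tau$-quantile of $F_x$, which we assume to be unique. The *insensitive pinball loss* is

$$\psi_\tau^\epsilon(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+,\qquad \epsilon\ge0 .$$

For $\epsilon=0$ it is the pinball loss $\psi_\tau$, whose expectation is minimized by $f_{\rho,\tau}$. For $\tau=\frac12$ it is half the loss of support vector regression (Vapnik, 1998).

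Let $K$ be a Mercer kernel on $X$, normalized so that $K(x,x)\le1$. We denote its reproducing kernel Hilbert space by $(\mathcal H_K,\|\cdot\|)$ and put $K_x=K(x,\cdot)$. The samples $z_t=(x_t,y_t)$ are i.i.d. with law $\rho$.

**Definition 1.** The online algorithm with insensitive parameters $\{\epsilon_t\}$ starts from $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_t\big\{(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big\}.\tag{1.1}$$

Throughout the paper,

$$\eta_t=t^{-\alpha},\qquad \lambda_t=t^{-p},\qquad \alpha,p>0,\quad \alpha+p\le1.\tag{1.2}$$

Hu, Xiang and Zhou (2012) introduced this algorithm and analyzed it for $\epsilon_t=\epsilon_1t^{-\beta}$. The parameters in their Theorem 1 satisfy (1.2). Under a Lipschitz-$s$ condition on $F_x$, their error bound contains the term $\epsilon_T^s/\lambda_T$, so it requires $\beta s>p$. Online regression with other sequences of insensitive losses was studied by Hu and Xiong (2024).

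Slow decay of $\epsilon_t$ is attractive, because a sample inside the insensitive zone adds no term to $f_{t+1}$. Non-monotone sequences also arise, since rules that tune the zone from data, as in Kivinen et al. (2004), move it in both directions.

One might expect $\epsilon_t\to0$ to be enough, since the losses then converge uniformly. For the batch regularization scheme, an insensitive zone costs at most an additive term of order $\epsilon$ (see Xiang et al., 2012). Similarly, oracle errors do not accumulate in the best or averaged iterate of an inexact gradient method (Kiwiel, 2004; Devolder et al., 2014).

We show that this expectation is false for (1.1) and find the exact condition. Consistency holds for all Lipschitz-$s$ problems with vanishing approximation error, and all sequences $\epsilon_t\le\bar\epsilon_t$, precisely when $\bar\epsilon_t^{1+s}\log t\to0$. In Example 1 below, a consistent decreasing sequence is lowered by about one percent at most, on a set of steps of density zero, and the error becomes unbounded almost surely.

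Logarithmic factors are familiar for the last iterate with a fixed objective. Upper bounds are given by Shamir and Zhang (2013) and Lin and Zhou (2018). Lower bounds for general convex functions are given by Harvey et al. (2019) and Kornowski and Shamir (2026). Those factors multiply the step size, so they cannot affect consistency under (1.2). Ours multiplies $\bar\epsilon_T^{1+s}$.

We take from Harvey et al. (2019) the idea of storing error in successive orthogonal directions. The new difficulty is that we cannot choose the subgradients. The distribution is fixed once and for all, and the only control is the deterministic scalar $\epsilon_t$. We prove the upper bound in Sections 3 and 4 and construct the example in Section 5.

## 2. Error bounds and effects of the insensitive parameter

We measure performance by the *excess generalization error*

$$\mathcal R(f)=\int\big\{\psi_\tau(f(x)-y)-\psi_\tau(f_{\rho,\tau}(x)-y)\big\}\,d\rho .$$

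The next two notions are those used by Hu et al. (2012).

**Definition 2.** The approximation error is $\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\mathcal R(f)+\frac\lambda2\|f\|^2\}$. Its minimizer is denoted by $f_\lambda$.

**Definition 3.** Let $0<s\le1$. We call $\rho$ *Lipschitz-$s$* if $|F_x(u)-F_x(v)|\le C_\rho|u-v|^s$ for all $x\in X$ and $u,v\in\mathbb R$.

We allow the insensitive parameters to oscillate and to depend on past samples.

**Definition 4.** An *envelope* is a deterministic nonincreasing sequence $\bar\epsilon_t\to0$. A sequence $\{\epsilon_t\}$ is *admissible* for it if $\epsilon_t$ is a measurable function of $z_1,\dots,z_{t-1}$ and $0\le\epsilon_t\le\bar\epsilon_t$. We write

$$\theta_T=\frac1T\sum_{t=1}^T\bar\epsilon_t^{1+s},\qquad V_T=\sum_{T/2<t<T}|\epsilon_{t+1}-\epsilon_t| .$$

The following upper bound is proved in Section 4.

**Theorem 1.** *Assume (1.2). Let $\rho$ be Lipschitz-$s$ and $\{\epsilon_t\}$ admissible. For $T\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,*

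$$\mathcal R(f_{T+1})\le C\Big\{\mathcal D(\lambda_T)+\eta_T\log\frac T\delta+\theta_T+\min\{\theta_T\log T,\;V_T^{1+s}\}\Big\},\tag{2.1}$$

*where $C$ depends only on $\alpha$, $s$ and $C_\rho$. If $\tau=\frac12$, then $V_T^{1+s}$ may be replaced by $\theta_T^{s/(1+s)}V_T$.*

**Remark 1.** A nonincreasing sequence has $V_T^{1+s}\le2\theta_T$. Thus the term $\epsilon_T^s/\lambda_T$ of Hu et al. (2012) is replaced by $\theta_T$, and every $\beta>0$ is allowed.

Suppose $f_{\rho,\tau}\in\mathcal H_K$, $\alpha=p=\frac12$ and $\epsilon_t\le t^{-1/(2+2s)}$. Then (2.1) has order $T^{-1/2}\log T$, where their analysis gives $T^{-1/5}$ for $\mathcal R$. For a fixed loss the order $T^{-1/2}\log T$ is known. The new point is that so wide an insensitive zone preserves it.

Our example will also satisfy the noise condition of Theorem 1 in Hu et al. (2012), which comes from Steinwart and Christmann (2011):

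$$F_x(f_{\rho,\tau}(x)+w)-\tau\ge b_\tau w,\qquad \tau-F_x(f_{\rho,\tau}(x)-w)\ge b_\tau w,\qquad 0<w\le w_\tau .\tag{2.2}$$

Put $\tau_0=\min\{\tau,1-\tau\}$. Our main result is the following lower bound.

**Theorem 2.** *Assume (1.2). Fix $0<\tau<1$, $0<s\le1$, $0<\varsigma\le\frac12$ and $0<\vartheta<\min\{\alpha,p\}$. Let $\{\bar\epsilon_t\}$ be an envelope with $\bar\epsilon_T^{1+s}\ge T^{-\vartheta}$ for all $T$ in an infinite set $\mathcal T\subseteq\mathbb N$. Let $m_T\ge1$ be integers, and put*

$$\Gamma_T=\bar\epsilon_T^{1+s}\min\{m_T,\log T\}.$$

*Let $X$ be the closed unit ball of $\ell^2$ and $K(x,x')=\langle x,x'\rangle$. Then there are a measure $\rho$, times $T_k\in\mathcal T$ with $T_{k+1}\ge4T_k$, and a deterministic admissible sequence $\{\epsilon_t\}$ with the following properties.*

*(a) We have $|y|\le1$ and $f_{\rho,\tau}=0$. The measure is Lipschitz-$s$ with $C_\rho=6$, and (2.2) holds with $w_\tau=2b_\tau=\tau_0$.*

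*(b) We have $\epsilon_t=\bar\epsilon_t$ outside windows $I_k=\{t_k,\dots,T_k\}$ of length $o(T_k)$. On $I_k$ the sequence takes at most two values, both in $[(1-\varsigma)\bar\epsilon_{T_k},\bar\epsilon_{T_k}]$, and switches fewer than $m_{T_k}$ times.*

*(c) Almost surely, for all large $k$ and $T=T_k$,*

$$\mathcal R(f_{T+1})\ge c\,\Gamma_T\qquad\text{and}\qquad \rho_X\Big\{|f_{T+1}|\ge c\min\{1,\sqrt{\Gamma_T}\}\Big\}\ge\frac16 .\tag{2.3}$$

*Here $c>0$ depends only on $\tau,s,\varsigma,\vartheta,\alpha,p$. If $m_T\equiv1$, then (c) also holds for the nonincreasing sequence $\min_{i\le t}\epsilon_i$.*

The second inequality in (2.3) shows that the error is not confined to rare inputs, so clipping the output does not remove it. Together the theorems give the threshold.

**Corollary 1.** *Assume (1.2), and fix $\tau$, $s$ and an envelope. The following are equivalent.*

*(i) $\bar\epsilon_t^{1+s}\log t\to0$.*

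*(ii) For every $(X,K)$, every Lipschitz-$s$ measure with $\mathcal D(\lambda)\to0$ as $\lambda\to0$, and every admissible sequence, $\mathcal R(f_t)\to0$ almost surely.*

*If only nonincreasing sequences are admitted, (ii) holds for every envelope.*

The corollary and the next two examples are proved in Section 6.

**Example 1.** Let $\bar\epsilon_t=(\log(t+1))^{-b}$ with $0<b<1/(1+s)$. There is a measure as in Theorem 2(a) with both of the following properties.

- The choice $\epsilon_t=\bar\epsilon_t$ gives $\mathcal R(f_t)\to0$ almost surely.
- Some deterministic sequence gives $\limsup_t\mathcal R(f_t)=\infty$ almost surely. It equals $\bar\epsilon_t$ off a set of density zero and lies in $[0.99\,\bar\epsilon_t,\bar\epsilon_t]$ for all large $t$.

**Example 2.** Let $\bar\epsilon_t=t^{-\beta}$ with $0<\beta(1+s)<\min\{\alpha,p\}$. Over all kernels and all Lipschitz-$s$ measures with $f_{\rho,\tau}\in\mathcal H_K$, the worst-case order of $\mathcal R(f_{T+1})$ is as follows.

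| Admissible sequences | Exact order |
|---|---|
| Nonincreasing | $T^{-\beta(1+s)}$ |
| $O((\log T)^b)$ changes of direction on $(T/2,T]$, for $0<b<1$ and $\tau=\frac12$ | $T^{-\beta(1+s)}(\log T)^b$ |
| All | $T^{-\beta(1+s)}\log T$ |

That is, the ratio of the error to the stated order is almost surely bounded in every case, and in some case its upper limit is almost surely positive.

**Remark 2.** In Theorem 2, $\rho_X$ is carried by a compact convex set, which is a continuous image of $[0,1]$. Pulling back $K$ and lifting $\rho$ gives the same example with a Mercer kernel on $[0,1]$. We do not determine the threshold for a prescribed kernel such as the Gaussian, or the middle row of Example 2 for $\tau\ne\frac12$.

## 3. Comparing insensitive losses

In this section and the next, $\rho$ is Lipschitz-$s$, and $C$ denotes constants depending only on $\alpha,s,C_\rho$. We have

$$\mathcal R(f)=\int_X r_x(f(x))\,d\rho_X,\qquad r_x(u)=\int_{f_{\rho,\tau}(x)}^u(F_x(v)-\tau)\,dv\ge0 .$$

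Comparing slopes and the values at $u=0$ gives

$$\psi_\tau^\epsilon(u)=(1-\tau)\psi_\tau(u-\epsilon)+\tau\psi_\tau(u+\epsilon)-2\tau(1-\tau)\epsilon .$$

Hence $\int\psi_\tau^\epsilon(f(x)-y)\,d\rho$ differs by a constant from the nonnegative convex functional

$$\mathcal R_\epsilon(f)=(1-\tau)\mathcal R(f-\epsilon)+\tau\mathcal R(f+\epsilon).$$

Since $F_x$ is continuous, $\mathcal R_\epsilon$ is Gâteaux differentiable on $\mathcal H_K$, with

$$\nabla\mathcal R_\epsilon(f)=\int_XG_x(f(x),\epsilon)K_x\,d\rho_X,\qquad G_x(u,\epsilon)=(1-\tau)F_x(u-\epsilon)+\tau F_x(u+\epsilon)-\tau.\tag{3.1}$$

The exponent $1+s$ comes from the following near-monotonicity of these gradients.

**Proposition 1.** *For $f,g\in\mathcal H_K$ and $\epsilon,\nu\ge0$,*

$$\langle\nabla\mathcal R_\epsilon(f)-\nabla\mathcal R_\nu(g),f-g\rangle\ge-C_\rho|\epsilon-\nu|^{1+s}.$$

**Proof.** The product $(F_x(u+w)-F_x(v))(u-v)$ can be negative only if $u+w-v$ and $u-v$ have opposite signs. Both are then at most $|w|$ in absolute value, so the product is at least $-C_\rho|w|^{1+s}$. Apply this with $u=f(x)\pm\nu$, $v=g(x)\pm\nu$ and $w=\pm(\epsilon-\nu)$, and integrate using (3.1). □

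**Lemma 1.** *For $f\in\mathcal H_K$ and $b\ge0$, the function $\nu\mapsto(\mathcal R_\nu(f)+b)^{1/(1+s)}$ is Lipschitz with a constant $C_1$ depending only on $s$ and $C_\rho$. In particular,*

$$\mathcal R_\nu(f)\le C(\mathcal R(f)+\nu^{1+s}),\qquad \mathcal R(f)\le C(\mathcal R_\nu(f)+\nu^{1+s}).\tag{3.2}$$

*If $\tau=\frac12$, then also $|\partial_\nu\mathcal R_\nu(f)|\le C_\rho\nu^s$.*

**Proof.** We use the standard self-bounding argument (see Ying and Zhou, 2017). For $w\ge0$,

$$0\le r_x\big(u-w\,\mathrm{sgn}\,r_x'(u)\big)\le r_x(u)-w|r_x'(u)|+\frac{C_\rho w^{1+s}}{1+s}.$$

Taking $w=(|r_x'(u)|/C_\rho)^{1/s}$ gives $|r_x'|\le Cr_x^{s/(1+s)}$. By Jensen's inequality, $|\partial_\nu\mathcal R_\nu(f)|\le C\mathcal R_\nu(f)^{s/(1+s)}$. This proves the Lipschitz property for $b>0$, and the case $b=0$ follows by a limit. For $\tau=\frac12$, use

$$\partial_\nu\mathcal R_\nu(f)=\frac12\int_X\{F_x(f(x)+\nu)-F_x(f(x)-\nu)\}\,d\rho_X .\qquad\square$$

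## 4. One-step analysis and the upper bound

Put $S_t=(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}$ and $\xi_t=\nabla\mathcal R_{\epsilon_t}(f_t)-S_t$. Then $\|S_t\|\le1$, and $\xi_t$ has mean zero given $z_1,\dots,z_{t-1}$. As in Hu et al. (2012), induction gives $\|f_t\|\le1/\lambda_t$. Therefore, for every $g\in\mathcal H_K$,

$$\|f_{t+1}-g\|^2\le\|f_t-g\|^2-2\eta_t\langle\nabla\mathcal R_{\epsilon_t}(f_t)+\lambda_tf_t,f_t-g\rangle+2\eta_t\langle\xi_t,f_t-g\rangle+4\eta_t^2.\tag{4.1}$$

We need two elementary facts. First, let $w_t\in\mathcal H_K$ depend only on $z_1,\dots,z_{t-1}$, and let $\mu>0$. By Hoeffding's lemma, $\exp\{2\mu\sum_{t\le n}(\langle\xi_t,w_t\rangle-\mu\|w_t\|^2)\}$ is a supermartingale. By the maximal inequality, with probability at least $1-\delta$,

$$\sup_n\sum_{t\le n}\big(\langle\xi_t,w_t\rangle-\mu\|w_t\|^2\big)\le\frac1{2\mu}\log\frac1\delta.\tag{4.2}$$

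Second, for fixed $n$ consider the weights $\pi_t=\eta_t\lambda_t\prod_{j=t+1}^n(1-\eta_j\lambda_j)$. They sum to one because $\eta_1\lambda_1=1$. They are nondecreasing because $\pi_t/\pi_{t+1}=((t+1)^{\alpha+p}-1)/t^{\alpha+p}\le1$. Hence

$$\sum_{t=1}^n\pi_tc_t\le\frac1n\sum_{t=1}^nc_t\quad\text{for every nonincreasing sequence }\{c_t\}.\tag{4.3}$$

For the rest of this section, $n=\lfloor T/2\rfloor$.

**Lemma 2.** *With probability at least $1-\delta$,*

$$\lambda_T\|f_{n+1}-f_{\lambda_T}\|^2\le C\{\mathcal D(\lambda_T)+\theta_T+\eta_T\log(2/\delta)\}.$$

**Proof.** Let $g=f_{\lambda_T}$ and $d_t=f_t-g$. In (4.1) use convexity and $-2\langle f_t,d_t\rangle\le-\frac32\|d_t\|^2+2\|g\|^2$. This gives

$$\begin{aligned}\|d_{t+1}\|^2\le{}&(1-\eta_t\lambda_t)\|d_t\|^2+2\eta_t\big\{\lambda_t\|g\|^2+\mathcal R_{\epsilon_t}(g)-\mathcal R_{\epsilon_t}(f_t)+2\eta_t\big\}\\&+2\eta_t\langle\xi_t,d_t\rangle-\tfrac12\eta_t\lambda_t\|d_t\|^2.\end{aligned}\tag{4.4}$$

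Drop $-\mathcal R_{\epsilon_t}(f_t)$, apply (3.2) and iterate. With $w_t=2\pi_td_t/\lambda_t$ we obtain

$$\|d_{n+1}\|^2\le2\|g\|^2+\frac C{\lambda_T}\sum_{t=1}^n\pi_t\big(\mathcal R(g)+\bar\epsilon_t^{1+s}+\eta_t\big)+\sum_{t=1}^n\Big(\langle\xi_t,w_t\rangle-\frac{\lambda_t^2}{8\pi_t}\|w_t\|^2\Big).$$

Bound the first sum by (4.3). Since $\lambda_t^2/\pi_t\ge\lambda_n/\eta_n$, the second is bounded by (4.2) with $\mu=\lambda_n/(8\eta_n)$. The claim follows because $n\ge T/3$. □

For the remaining steps we use a Moreau envelope whose parameter is essentially the sum of the step sizes still to come. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019), and across time scales for the last iterate in Beretta et al. (2026). Here they let us use Proposition 1, which compares gradients only. Put $h_{T+1}=\eta_T$, $h_t=h_{t+1}+\eta_t$ and

$$\Phi_t(\nu)=\min_{g\in\mathcal H_K}\Big\{\mathcal R_\nu(g)+\frac{\lambda_t}2\|g\|^2+\frac1{2h_t}\|f_t-g\|^2\Big\}.$$

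**Lemma 3.** *Let $n<t\le T$, and let $\nu_t\ge0$ depend only on $z_1,\dots,z_{t-1}$. There is $w_t\in\mathcal H_K$, depending only on the same samples, such that $\Phi_{t+1}(\nu_t)\le\Phi_t(\nu_t)+Y_t$, where*

$$Y_t=\frac{2C_\rho|\epsilon_t-\nu_t|^{1+s}+8\eta_T}{T-t+1}+\langle\xi_t,w_t\rangle-\frac{\|w_t\|^2}{12\eta_T}.$$

**Proof.** Let $g$ be the minimizer defining $\Phi_t(\nu_t)$, and put $d=f_t-g$. Then $\nabla\mathcal R_{\nu_t}(g)+\lambda_tg=d/h_t$. By Proposition 1,

$$\langle\nabla\mathcal R_{\epsilon_t}(f_t)+\lambda_tf_t,d\rangle\ge\|d\|^2/h_t-C_\rho|\epsilon_t-\nu_t|^{1+s}.$$

Insert this in (4.1) and divide by $2h_{t+1}$. With $w_t=\eta_td/h_{t+1}$,

$$\frac{\|f_{t+1}-g\|^2}{2h_{t+1}}\le\frac{\|d\|^2}{2h_t}+\frac{\eta_t}{h_{t+1}}\big(C_\rho|\epsilon_t-\nu_t|^{1+s}+2\eta_t\big)+\langle\xi_t,w_t\rangle-\frac{h_{t+1}}{2\eta_th_t}\|w_t\|^2 .$$

We have $\eta_t\le2\eta_T$, $h_{t+1}\ge(T-t+1)\eta_T$ and $h_t\le3h_{t+1}$. Since $\lambda_{t+1}\le\lambda_t$, testing $\Phi_{t+1}(\nu_t)$ with the same $g$ proves the lemma. □

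**Proof of Theorem 1.** For $n<t\le T$ take either $\nu_t\equiv0$ or $\nu_t\equiv\epsilon_t$, and put $\nu_n=\nu_{T+1}=0$. Define $B_{T+1}=0$ and $B_t=\max\{0,Y_t+B_{t+1}\}$. Then $B_{n+1}$ is the largest partial sum of $Y_{n+1},\dots,Y_T$, the empty sum included. By (4.2), with probability at least $1-\delta/3$,

$$B_{n+1}\le C\Big\{\max_{n<t\le T}|\epsilon_t-\nu_t|^{1+s}\log T+\eta_T\log(T/\delta)\Big\}.\tag{4.5}$$

A minimum of $C_1$-Lipschitz functions is $C_1$-Lipschitz, so Lemma 1 holds with $\Phi_t(\nu)$ in place of $\mathcal R_\nu(f)$. Together with Lemma 3 it gives

$$(\Phi_{t+1}(\nu_{t+1})+B_{t+1})^{\frac1{1+s}}\le(\Phi_t(\nu_t)+B_t)^{\frac1{1+s}}+C_1|\nu_{t+1}-\nu_t| .$$

Summing, and using Lemma 1 once more at $t=n+1$, we find

$$\Phi_{T+1}(0)\le C\Big\{\Phi_{n+1}(0)+B_{n+1}+\Big(\sum_{t=n}^T|\nu_{t+1}-\nu_t|\Big)^{1+s}\Big\}.\tag{4.6}$$

Since $\mathcal R$ is 1-Lipschitz on $\mathcal H_K$, we have $\mathcal R(f_{T+1})\le\Phi_{T+1}(0)+\eta_T/2$. Since $h_{n+1}\ge T\eta_T/2\ge1/(2\lambda_T)$, we have

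$$\Phi_{n+1}(0)\le2\mathcal D(\lambda_T)+\lambda_T\|f_{n+1}-f_{\lambda_T}\|^2,$$

which Lemma 2 bounds with probability at least $1-\delta/3$.

Note that $\bar\epsilon_{n+1}^{1+s}\le2\theta_T$. For $\nu_t\equiv0$, the sum in (4.6) vanishes and the maximum in (4.5) is at most $2\theta_T$. For $\nu_t\equiv\epsilon_t$, the maximum vanishes and the sum is at most $V_T+2\bar\epsilon_{n+1}$. A union bound over the three events proves (2.1).

If $\tau=\frac12$, then $\Phi_t$ itself is $C_\rho\bar\epsilon_{n+1}^s$-Lipschitz on $[0,\bar\epsilon_{n+1}]$. The last term of (4.6) can then be replaced by $\bar\epsilon_{n+1}^s\sum_t|\nu_{t+1}-\nu_t|$, which gives the final assertion. □

**Remark 3.** Keep the term $-\mathcal R_{\epsilon_t}(f_t)$ in (4.4), take expectations and sum over $n<t\le T$. By (3.2) and Lemma 2, the average of $\mathbb E\mathcal R(f_t)$ over these steps is at most $C\{\mathcal D(\lambda_T)+\eta_T+\theta_T\}$. So the failure in Example 1 can only occur at a sparse set of times, and averaging the iterates restores convergence in expectation.

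## 5. Constructing the lower bound

The example imitates a subgradient flow of the convex functions

$$\sum_{j=1}^m|2u_j-u_{j+1}|+\frac\chi2\sum_{j=1}^mu_j^2-3\sigma\sum_{j=1}^m(-1)^ju_j,\qquad u_{m+1}=0,$$

in which the sign $\sigma$ alternates. The linear term pushes one bounded quantity back and forth. Each push raises one more coordinate, and the coordinates raised earlier are too slow to fall back.

**Lemma 4.** *Let $m\ge1$ and $0\le\chi\le\frac1{25}$. Let $[0,r^*)$ consist of consecutive half-open stages $i=1,\dots,m$, of length $\frac1{16}$ for $i=1$ and $\frac1216^{-i}$ for $i\ge2$. There is a continuous, piecewise smooth path $u:[0,r^*]\to\mathbb R^m$ with $u(0)=0$ such that, in stage $i$,*

$$u_j'=-16^jq_j,\qquad q_j=2\zeta_j-\zeta_{j-1}+\chi u_j-3(-1)^{i+j}.\tag{5.1}$$

*Here $\zeta_0=0$, and $\zeta_j$ is a subgradient of $|\cdot|$ at $2u_j-u_{j+1}$. Each $q_j$ is monotone in each stage, and*

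$$|q_j|\le6,\qquad 0\le u_j\le\frac54,\qquad\Big|\sum_{j=1}^m(-1)^ju_j\Big|\le5,\qquad u_j(r^*)\ge\frac34 .\tag{5.2}$$

**Proof.** In stage $i$ set $\zeta_j=1$ for $1\le j\le i$ and $\zeta_j=(-1)^{j-i}$ for $j>i$. Then (5.1) keeps $u_j=0$ for $j>i$. For $j\le i$ it becomes

$$u_1'=16\big(3(-1)^{i-1}-2-\chi u_1\big),\qquad u_j'=16^j\big(3(-1)^{i-j}-1-\chi u_j\big)\quad(j\ge2).$$

In each stage these are autonomous scalar equations, so $u_j$ and $q_j$ are monotone there. It is convenient to continue them through stages $i=m+1,m+2,\dots$ as well.

During stage $j$, the coordinate $u_j$ increases from $0$ to a value in $[1-\chi,1]$. All later stages have total length $16^{-j}/30$, and $|u_j'|\le6\cdot16^j$ as long as $|u_j|\le2$. So $u_j$ afterwards moves by at most $\frac15$ and stays in $[\frac34,\frac54]$.

Consequently, in stage $i$ the number $2u_j-u_{j+1}$ is at least $\frac14$ for $j<i$, nonnegative for $j=i$, and zero for $j>i$. Thus every $\zeta_j$ is a valid subgradient.

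It remains to bound the alternating sum. Measure time from the start of stage $j$ in units of $16^{-j}$. The equation for $u_j$ is then the same for all $j\ge2$, so these coordinates have a common limit $U\in[\frac34,\frac54]$ after infinitely many stages. During stage $i$ we have $|u_j-U|\le4\cdot16^{j-i}$ for $2\le j<i$. Hence the alternating sum is at most $u_1+u_i+U+\frac4{15}<5$ in absolute value. □

We now build the measure. In this section $c$ and $C$ depend only on $\tau,s,\varsigma,\vartheta,\alpha,p$. We identify $\mathcal H_K$ with $\ell^2$, so that $K_x=x$.

*Parameters.* For $T\in\mathcal T$ put

$$\ell=(1-\varsigma)\bar\epsilon_T,\qquad a=\frac{\varsigma\bar\epsilon_T}{10},\qquad \Delta=\bar\epsilon_T^s-\ell^s,\qquad A=\frac{\tau(1-\tau)a\Delta}{225},$$

$$\Lambda=T^{(\min\{\alpha,p\}-\vartheta)/4},\quad m=\min\{m_T,\lfloor\log_{256}\Lambda\rfloor\},\quad N=\Big(\frac A{\Lambda\lambda_T}\Big)^{1/2},\quad D=\min\Big\{\frac{\sqrt{mA}}3,\frac{\tau_0}2\Big\}.$$

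Since $\Delta\ge s\varsigma\bar\epsilon_T^s$, we have

$$A\ge c\bar\epsilon_T^{1+s}\ge c\Lambda^4\max\{\eta_T,\lambda_T\},\qquad N\ge c\Lambda^{3/2},\qquad 4^m\le\Lambda^{1/4}.\tag{5.3}$$

A subscript $k$ on these quantities refers to $T=T_k$, and is omitted when $k$ is fixed. With $T_0=\ell_0=1$, choose $T=T_k\in\mathcal T$ inductively, so large that

$$T\ge4T_{k-1},\quad\Lambda\ge256,\quad\bar\epsilon_T\le\min\Big\{\frac{\tau_0}4,\ell_{k-1}\Big\},\quad\frac{3\Lambda4^m}N\le2^{-k},\quad\frac{2mA}\Lambda\le\frac{2^{-k}}3.\tag{5.4}$$

Finitely many further requirements that $T$ be large appear below. None of them involves $T_{k+1},T_{k+2},\dots$.

*Inputs.* Split an orthonormal basis of $\ell^2$ into one vector $e_0$ and blocks $\{e_{k,j}:1\le j\le m_k\}$, $k\ge1$. Here $m_k$ denotes the number $m$ belonging to $T_k$. Put $\phi_0=e_0/2$ and

$$v_{k,j}=\frac{4^j}{N_k}e_{k,j},\qquad v_{k,m_k+1}=0,\qquad\phi_k=\frac{a_k}5\sum_{j=1}^{m_k}(-1)^jv_{k,j}.$$

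Let $\omega_k$ be uniform signs and $\iota_k$ uniform on $\{1,\dots,m_k\}$, all independent. The marginal $\rho_X$ consists of the following parts.

- *Control points* $x_\omega=\sum_{k\ge0}\omega_k\phi_k$, with total mass $\frac13$.
- *Test points* $\sum_{k\ge1}\omega_kD_kv_{k,\iota_k}$, with total mass $\frac13$.
- *Load points* $\pm\Lambda_k(2v_{k,j}-v_{k,j+1})$ for $k\ge1$ and $1\le j\le m_k$, each with mass $A_k/\Lambda_k$.
- The point $0$, with the remaining mass.

By (5.4), this is a probability measure on the unit ball. Only control points have a component along $e_0$, and $x_\omega$ determines $\omega$.

*Outputs.* If $x$ is not a control point, let $y$ be uniform on $[-\tau,1-\tau]$. Then

$$G_x(u,\epsilon)=u+(2\tau-1)\epsilon\qquad\text{for }|u|+\epsilon\le\tau_0.\tag{5.5}$$

For control points we use the disjoint intervals $J_k=(\ell_k,\bar\epsilon_{T_k})$, of length $10a_k$. For $\sigma=\pm1$ put $\epsilon_k^\sigma=\ell_k+(5-2\sigma)a_k$, where the superscript is a label. Define a continuous function $H_\omega$ on $[0,\infty)$ as follows. Outside $\bigcup_kJ_k$, let $H_\omega(u)=\min\{u^s,1\}$. Inside $J_k$, let

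$$H_\omega(u)=\ell_k^s+\frac{(5-2\sigma-\sigma\omega_k)\Delta_k}{10}\qquad\text{for }|u-\epsilon_k^\sigma|\le a_k,\quad\sigma=\pm1,$$

and interpolate linearly on the three remaining parts of $J_k$. For $u\ge0$ set

$$F_{x_\omega}(u)=\tau+(1-\tau)H_\omega(u),\qquad F_{x_\omega}(-u)=\tau-\tau H_{-\omega}(u).$$

On $J_k$ the slope of $H_\omega$ lies between $0$ and $3\Delta_k/(10a_k)\le3s\ell_k^{s-1}\le6su^{s-1}$. So $0\le H_\omega(v)-H_\omega(u)\le6(v-u)^s$ for $u<v$. Also $H_\omega(u)\ge u/2$ on $[0,1]$. This verifies Theorem 2(a) at control points, and it is clear at all other points. For $|u|\le\epsilon$ we have

$$G_{x_\omega}(u,\epsilon)=\tau(1-\tau)\{H_\omega(\epsilon+u)-H_{-\omega}(\epsilon-u)\}.\tag{5.6}$$

*Insensitive parameters.* Fix $k$ and $T=T_k$. Take the path of Lemma 4 with $\chi=D^2/(3mA)\le\frac1{27}$. Define

$$r_{T+1}=r^*,\qquad r_t=r_{t+1}-A\eta_t/N^2,$$

and let $t_k$ be the least $t$ with $r_t\ge0$. Since $r^*<1$,

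$$\sum_{t\in I_k}\eta_t\le\frac{N^2}A=\frac1{\Lambda\lambda_T},\qquad\text{so}\qquad|I_k|\le\frac T\Lambda .\tag{5.7}$$

For $t\in I_k$ with $r_t$ in stage $i$, set $\epsilon_t=\epsilon_k^\sigma$ with $\sigma=(-1)^i$. Outside the windows set $\epsilon_t=\bar\epsilon_t$. This gives Theorem 2(b).

We shall compare the iterates with the curve $P$ given by

$$P(r)=N\sum_{j=1}^m4^{-j}u_j(r)e_{k,j},\qquad Q(r)=A\sum_{j=1}^mq_j(r)v_j .$$

It satisfies $\langle P,v_j\rangle=u_j$ and $P'=-(N^2/A)Q$.

**Lemma 5.** *If $\epsilon\notin\bigcup_kJ_k$, then $\nabla\mathcal R_\epsilon(0)=0$. If $t\in I_k$, then for every $f\in\ell^2$,*

$$\langle\nabla\mathcal R_{\epsilon_t}(f)-Q(r_t),\,f-P(r_t)\rangle\ge-\frac{8mA}\Lambda.\tag{5.8}$$

**Proof.** For the first claim, (5.6) shows that control points contribute nothing to (3.1). The other points share one output distribution and are symmetric about the origin, so their contributions cancel.

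For (5.8), write $P=P(r_t)$ and $\epsilon_t=\epsilon_k^\sigma$. Split $\int\psi_\tau^{\epsilon_t}(f(x)-y)\,d\rho=L(f)+M(f)$, where $L$ is the contribution of the load points of block $k$. We compute $\nabla M(P)$.

At a control point, $|P(x_\omega)|=|\langle P,\phi_k\rangle|\le a$ by (5.2). So (5.6) gives $G_{x_\omega}=-\sigma\omega_k\tau(1-\tau)\Delta/5$. After averaging over $\omega$, these points contribute

$$-\frac{\sigma\tau(1-\tau)\Delta}{15}\phi_k=-3\sigma A\sum_j(-1)^jv_j .$$

At a test point, $P(x)=\omega_kDu_{\iota_k}$, and (5.5) applies because $\frac54D+\epsilon_t\le\tau_0$. These points contribute $\frac{D^2}{3m}\sum_ju_jv_j=A\chi\sum_ju_jv_j$. At the load points of other blocks $P$ vanishes, so they cancel in pairs. Comparing with (5.1),

$$Q(r_t)=\nabla M(P)+W,\qquad W=A\sum_j\zeta_j(2v_j-v_{j+1}).$$

The vector $W$ is a subgradient at $P$ of $L_0(f)=A\sum_j|\langle f,2v_j-v_{j+1}\rangle|$. We have $\psi_\tau(u)+\psi_\tau(-u)=|u|$ and $|\psi_\tau^{\epsilon_t}(u-y)-\psi_\tau(u)|\le2$. Hence $|L-L_0|\le4mA/\Lambda$ everywhere. By convexity,

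$$\langle\nabla L(f),f-P\rangle\ge L(f)-L(P)\ge\langle W,f-P\rangle-8mA/\Lambda .$$

Adding $\langle\nabla M(f)-\nabla M(P),f-P\rangle\ge0$ proves (5.8). □

**Proof of Theorem 2.** Only (c) and the last assertion remain. Fix $k$ and $T=T_k$.

First we bound the iterate at the start of the window. Let $t^*$ be the first time after $T_{k-1}$ with $\bar\epsilon_t\le\ell_{k-1}$, and take $t^*=1$ if $k=1$. This time does not depend on $T$, so $t^*<t_k$ for large $T$. For $t^*\le t<t_k$, the value $\epsilon_t=\bar\epsilon_t$ lies in none of the intervals $J_l$. Lemma 5 and convexity give $\langle\nabla\mathcal R_{\epsilon_t}(f_t),f_t\rangle\ge0$. So (4.1) with $g=0$ yields

$$\mathbb E\|f_{t+1}\|^2\le(1-\eta_t\lambda_t)\mathbb E\|f_t\|^2+4\eta_t^2 .$$

Using $\|f_{t^*}\|\le1/\lambda_{t^*}$, $\eta_t\lambda_t\ge1/t$ and (4.3), we get for large $T$

$$\mathbb E\|f_{t_k}\|^2\le\frac{t^*}{t_k\lambda_{t^*}^2}+C\frac{\eta_T}{\lambda_T}\le1+C\frac{\eta_T}{\lambda_T}.\tag{5.9}$$

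Next we follow the curve $P$ through the window. By Lemma 4, each $q_j$ has total variation at most $24m$. So the supremum and the total variation of $Q$ are at most $Cm4^m/N\le1$ for large $T$. Since $P'=-(N^2/A)Q$, it follows that $\|P(r_{t_k})\|\le1$ and

$$\sum_{t\in I_k}\varrho_t\le1,\qquad\text{where }\varrho_t=\|P(r_{t+1})-P(r_t)+\eta_tQ(r_t)\| .$$

Put $d_t=f_t-P(r_t)$ and $E_t=(\mathbb E\|d_t\|^2)^{1/2}$. Up to a vector of norm $\varrho_t$, the difference $d_{t+1}$ equals $d_t-\eta_t(S_t+\lambda_tf_t-Q(r_t))$. The vector in parentheses has norm at most $3$. Moreover $-\langle f_t,d_t\rangle\le\|P(r_t)\|^2/4\le N^2/4$. Expanding the square and using (5.8),

$$E_{t+1}\le(E_t^2+c_t)^{1/2}+\varrho_t,\qquad c_t=\eta_t\Big(\frac{16mA}\Lambda+\lambda_tN^2+9\eta_t\Big).$$

By induction, $E_{T+1}\le(E_{t_k}^2+\sum_{t\in I_k}c_t)^{1/2}+1$. Now (5.9), (5.7), the definition of $N$ and (5.3) give

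$$\frac{E_{T+1}^2}{N^2}\le C\Big\{\frac{\Lambda(\lambda_T+\eta_T)}A+\frac m\Lambda+\frac1\Lambda+\frac{\eta_T}A\Big\}\le\frac{Cm}\Lambda .$$

Put $\hat u_j=\langle f_{T+1},v_j\rangle$. Then $|\hat u_j-u_j(r^*)|\le4^m\|d_{T+1}\|/N$. By Chebyshev's inequality and (5.3), for large $T$,

$$\mathrm{Prob}\Big\{\max_{j\le m}|\hat u_j-u_j(r^*)|>\frac1{24}\Big\}\le\frac{Cm16^m}\Lambda\le\frac{Cm}{\sqrt\Lambda}\le2^{-k}.$$

By the Borel–Cantelli lemma and (5.2), almost surely for all large $k$,

$$\hat u_j\ge\frac12\quad\text{and}\quad2\hat u_j-\hat u_{j+1}\ge\frac18,\qquad1\le j\le m.\tag{5.10}$$

Finally we read off the error. At a load point, $r_x(u)\ge\psi_\tau(u)-2$. Since $r_x\ge0$ everywhere, the $m$ pairs of load points of block $k$ give

$$\mathcal R(f_{T+1})\ge m\frac A\Lambda\Big(\frac\Lambda8-4\Big)\ge\frac{mA}{10}\ge c\,\Gamma_T .$$

At a test point, $f_{T+1}(x)$ equals $\omega_kD\hat u_{\iota_k}$ plus a term that does not involve $\omega_k$. By (5.10), at least one of the two values of $\omega_k$ gives $|f_{T+1}(x)|\ge D/2$. This inequality therefore holds on a set of $\rho_X$-measure at least $\frac16$. Since $D\ge c\min\{1,\sqrt{\Gamma_T}\}$, (2.3) follows.

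The argument did not use the values of $\epsilon_t$ for $t<t^*$. If $m_T\equiv1$, the running minimum of $\{\epsilon_t\}$ agrees with $\{\epsilon_t\}$ on $[t^*,T_k]$ for every $k$. This proves the last assertion. □

## 6. The threshold and the examples

**Proof of Corollary 1.** Take $\delta=T^{-2}$ in Theorem 1. By the Borel–Cantelli lemma, almost surely (2.1) holds for all large $T$, with $\log(T/\delta)=3\log T$. Also

$$\theta_T\le\bar\epsilon_1^{1+s}T^{-1/2}+\bar\epsilon_{\lceil\sqrt T\rceil}^{1+s}.$$

So (i) gives $\theta_T\log T\to0$, and (ii) follows. For a nonincreasing sequence, $V_T^{1+s}\le2\theta_T\to0$ under any envelope.

If (i) fails, then $\bar\epsilon_T^{1+s}\log T\ge c_0>0$ on an infinite set $\mathcal T$. After removing finitely many of its elements, Theorem 2 applies with $\vartheta=\frac12\min\{\alpha,p\}$ and $m_T=T$. It gives a measure with $\mathcal D\equiv0$ and $\limsup_t\mathcal R(f_t)\ge cc_0$ almost surely, so (ii) fails. □

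**Proof of Example 1.** Apply Theorem 2 with $\varsigma=\frac1{200}$ and $m_T=T$. Then $\Gamma_T\to\infty$, so the error is almost surely unbounded. The windows have density zero, because $|I_k|=o(T_k)$ and $T_{k+1}\ge4T_k$. Since $\bar\epsilon_{t_k}/\bar\epsilon_{T_k}\to1$, we have $\epsilon_t\ge0.99\,\bar\epsilon_t$ for large $t$. Consistency for $\epsilon_t=\bar\epsilon_t$ is the last assertion of Corollary 1. □

**Proof of Example 2.** Here $\theta_T=O(T^{-\beta(1+s)})$. Both $\mathcal D(\lambda_T)\le\frac12\lambda_T\|f_{\rho,\tau}\|^2$ and $\eta_T\log T$ are of smaller order. In the first row $V_T=O(T^{-\beta})$, and in the second $V_T=O(T^{-\beta}(\log T)^b)$. The three upper bounds follow from Theorem 1 with $\delta=T^{-2}$.

For the lower bounds, apply Theorem 2 with $\vartheta=\beta(1+s)$. For the first row take $m_T=1$ and the running minimum. For the third take $m_T=T$. For the second take $m_T=\lceil(\log(T+1))^b\rceil$. An interval $(T/2,T]$ meets at most one window $I_k$, and then $T_k\le2T$. So the sequence changes direction $O((\log T)^b)$ times there, as required. □
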